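# Dominance against Connected Automata: A Short Proof by Optimism

Claude

*Autonomous unpublished manuscript*

Gilboa and Samet (1989) showed that in a finite two-person game, repeated with limit-of-means payoffs, one computable strategy is a best reply to every connected finite automaton and makes both players' average payoffs converge. We give a short, self-contained proof. The player divides time into blocks fixed in advance, and in each block follows the most favorable forecast offered by a slowly growing list of unrefuted automata. He never tests automata for equivalence, designs an experiment, or solves an infinite-horizon problem. The same strategy secures his pure minmax payoff against every finite automaton.

## 1. INTRODUCTION

A player who faces an unknown automaton has to learn about it while he plays. If the automaton is connected, so that it can be driven from any state to any other, learning does no lasting harm. The main theorem of Gilboa and Samet (1989), their Theorem A, says that in the long run it costs nothing at all. The theorem makes three claims: some strategy is optimal against all connected automata at once, it makes the average payoffs of both players converge, and it can be computed from the stage game.

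Their strategy identifies the opponent. It holds a current guess and confronts it with each automaton in turn. This requires a test of whether two automata are equivalent after a given history, an experiment that separates them if they are not, and an algorithm that finds an optimal cycle of the guess. The length of each phase is then fitted to the past and to the next experiment. The published proof is a sketch, and refers for details to a working paper that we have not seen. Ryabko and Hutter (2008) obtain long-run optimality in much more general countable classes of environments. They too maintain two hypotheses and alternate between exploration and exploitation, and their theorem concerns only the learner's own payoff.

The proof below needs none of these devices. For each block of stages the player simply acts on the best forecast made by an automaton that has not yet been wrong. Once the true automaton is on his list, there are two possibilities. If the forecast comes true, he has done as well in that block as he could have done knowing his opponent. If it fails, one automaton leaves the list forever. The list grows slowly, so failures are rare.

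To illustrate, consider the battle of the sexes against a machine that always insists on its favorite outcome. Infinitely many automata predict that the machine will yield if it is resisted a little longer, and the player never stops giving them a chance. But each can mislead him only once, and in the first $N$ blocks he listens to at most $\sqrt N$ of them.

This principle, known as *optimism*, is not ours. The closest work is that of Sunehag and Hutter (2012), who use the same dichotomy for finite classes of deterministic environments with discounted rewards. Sunehag and Hutter (2015) allow the class to grow. Brafman and Tennenholtz (2002) use optimistic finite-horizon plans when states are observable. The decomposition of a walk into cycles, which we prove and use only in the analysis, is standard and also underlies Lemma 2 of Gilboa and Samet.

What we add is a form of the principle that yields all three claims by a single maximization. Block $n$ lasts $n^2$ stages, and a forecast is scored by $nx+y$, where $x$ is the player's average payoff and $y$ is the automaton's. The term $y$ is there because optimal play alone need not make the automaton's payoff converge: an indifferent player may oscillate between helping and hurting it. The weight $n$ is large enough to give $x$ priority. It is also small enough that the end effects of a block, which are of order $1/n^2$, do not disturb the choice of $y$.

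Section 2 gives the model and the statements. Section 3.1 contains the whole proof of Theorem A, and the rest of Section 3 derives the other three theorems of Gilboa and Samet. Section 4 comments on extensions.

## 2. FRAMEWORK AND RESULTS

A *stage game* $G$ between Player $a$ (the automaton) and Player $r$ (the rational player) is given by finite nonempty action sets $S_a,S_r$ and real payoff functions $u_a,u_r$ on $S=S_a\times S_r$. We write $u=(u_r,u_a)$, so Player $r$'s payoff is always the *first* coordinate.

In the repeated game, a *strategy* assigns an action to each finite sequence of the other player's past actions. Strategies $\alpha$ of Player $a$ and $\sigma$ of Player $r$ generate a play $s^1,s^2,\dots$ in $S$, with payoffs

$$\pi_i(\alpha,\sigma)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T u_i(s^t),\qquad i\in\{a,r\}.$$

An *automaton* $A=(Q,q_0,\delta,\lambda)$ has a finite state set $Q$ and starts at $q_0$. In state $q$ it plays $\lambda(q)\in S_a$, and on seeing $b\in S_r$ it moves to $\delta(q,b)$. We use the same letter for an automaton and for its strategy.

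The *graph* of $A$ has vertex set $Q$ and, for each pair $(q,b)$, an edge from $q$ to $\delta(q,b)$ carrying the payoff vector $u(\lambda(q),b)$. To choose a sequence of actions against $A$ is to choose a walk in this graph. The *mean* of a walk is the average of the vectors on its edges. The automaton is *connected* if there is a walk from every state to every other.

A strategy $\sigma$ is *dominant* if $\pi_r(A,\sigma)\ge\pi_r(A,\sigma')$ for every connected automaton $A$ and every strategy $\sigma'$. When $G$ is the input of an algorithm, its payoffs may be rational numbers, or real numbers supplied to any requested precision.

All four theorems below are due to Gilboa and Samet (1989).

**THEOREM A.** *In every stage game $G$, Player $r$ has a dominant strategy $\sigma^*$ under which both players' average payoffs converge against every connected automaton. A single algorithm computes $\sigma^*$ from $G$.*

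The next result shows how the automaton player profits from dominance. Let $C$ be the convex hull of $u(S)$, and put

$$v_r=\min_{s_a}\max_{s_r}u_r(s_a,s_r),\qquad w_a=\max\{y:(x,y)\in C,\ x\ge v_r\}.$$

An *$\varepsilon$-equilibrium* is a pair $(A,\sigma)$ from which neither player can gain more than $\varepsilon$ by deviating, with Player $a$ confined to connected automata throughout.

**THEOREM B.** *Suppose that $u_r(s)>v_r$ for some $s\in S$, and let $\sigma$ be any dominant strategy. For each $\varepsilon>0$ there is an $\varepsilon$-equilibrium $(A,\sigma)$, and every such pair satisfies $w_a-\varepsilon\le\pi_a(A,\sigma)\le w_a$. If $s$ can be chosen with $u_a(s)=w_a$, the same holds for $\varepsilon=0$.*

Without connectedness, a weaker guarantee remains. We obtain it from the same strategy.

**THEOREM C.** *Against every finite automaton $A$, both players' average payoffs converge under $\sigma^*$, and $\pi_r(A,\sigma^*)\ge v_r$.*

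**THEOREM D.** *If $G$ is zero-sum, the repeated game has value $v_r$ to Player $r$, whether Player $a$ chooses among connected automata or among all finite automata.*

## 3. PROOFS OF THE THEOREMS

### 3.1. Proof of Theorem A

*The strategy.* Fix an effective enumeration $A_1,A_2,\dots$ of all finite automata. Divide time into consecutive blocks, the $n$th of length $n^2$.

At the start of block $n$, a *plan* consists of a sequence of $n^2$ actions of Player $r$, together with an index $i\le\sqrt n$ such that $A_i$ agrees with the play so far. Running $A_i$ onward against these actions gives a forecast of the block. If the forecast has average payoff vector $(x,y)$, its *score* is $nx+y$.

> The strategy $\sigma^*$ picks a plan of highest score and plays its actions to the end of the block.

Ties are broken in a fixed effective order. If there is no plan, a fixed action is played throughout the block.

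Let the actual opponent be a connected automaton $A=A_k$, and let $z_n=(x_n,y_n)$ be the average payoff vector realized in block $n$. Constants in $O(\cdot)$ depend only on $G$ and $A$.

*Step 1: Few forecasts fail.* Call block $n$ *good* if $n\ge k^2$ and the chosen forecast comes true. An index whose forecast fails can never be chosen again. Hence at most $k^2+\sqrt N$ of the first $N$ blocks are not good.

When $n\ge k^2$, every walk of length $n^2$ from the current state of $A$ is the forecast of a plan with index $k$. So in a good block,

$$nx_n+y_n\ \ge\ nx+y\quad\text{for the mean }(x,y)\text{ of every such walk.}\tag{1}$$

*Step 2: What a walk can earn.* Let $K$ be the convex hull of the means of the finitely many simple cycles of $A$. Let $z^*=(x^*,y^*)$ be the point of $K$ with the largest first coordinate and, subject to that, the largest second coordinate. It is an extreme point of $K$, and so is the mean of a simple cycle. We claim that

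$$\text{every walk of length }L\text{ has mean within }O(1/L)\text{ of }K,\tag{2}$$

$$\text{from every state, some walk of length }L\text{ has mean within }O(1/L)\text{ of }z^*.\tag{3}$$

For (2), delete simple cycles from the walk until no state is repeated. Fewer than $|Q|$ edges remain, and the deleted edges, if any, have their average in $K$. For (3), use connectedness to take a shortest path to a simple cycle with mean $z^*$, and then keep going around it. Fewer than $2|Q|$ edges fall outside complete laps.

By (2), no strategy earns Player $r$ more than $x^*$ against $A$. Dominance and convergence will therefore both follow if the average payoff vector under $\sigma^*$ tends to $z^*$.

*Step 3: Convergence.* In a good block, (1) and (3) with $L=n^2$ give the first inequality below, and (2) gives the second:

$$n(x_n-x^*)+(y_n-y^*)\ge -O(1/n),\qquad n(x_n-x^*)\le O(1/n).$$

Since $y_n$ is bounded, the first gives $x_n\ge x^*-O(1/n)$. The two together give $y_n\ge y^*-O(1/n)$. Thus any limit point of $z_n$ along good blocks is at least $z^*$ in both coordinates. It lies in $K$ by (2), so it equals $z^*$. Hence $z_n\to z^*$ along good blocks.

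Now let stage $T$ lie in block $N+1$, so that $T\ge N^3/3$. By the count in Step 1,

$$\Big\|\sum_{t\le T}\big(u(s^t)-z^*\big)\Big\|\ \le\sum_{\text{good }n\le N}n^2\|z_n-z^*\|+O\big((k^2+\sqrt N+1)N^2\big)=o(N^3).$$

Dividing by $T$ shows that the average payoff vector tends to $z^*$.

*Computability.* For rational payoffs, each choice of a plan is an explicit finite search. For real payoffs, compute a rational approximation within $1/n$ of each score and maximize that instead. This weakens (1) by at most $2/n$, which the term $O(1/n)$ in Step 3 absorbs. ∎

### 3.2. Proof of Theorem B

We use Gilboa and Samet's construction of a cycle enforced by finite punishments. Since $\sigma$ is a best reply to every connected $A$, it suffices to show that $\sup_A\pi_a(A,\sigma)=w_a$, and that the supremum is attained under the additional hypothesis.

Against a given $A$, Player $r$ can earn at least $v_r$ at every stage by best replying to its next action. Hence $\pi_r(A,\sigma)\ge v_r$. Every limit point of the average payoff vector is then a point of $C$ with first coordinate at least $v_r$, so $\pi_a(A,\sigma)\le w_a$.

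For the converse, fix $\eta>0$. Take a point of $C$ at which the maximum defining $w_a$ is attained, mix it with a small amount of $u(s)$, and approximate the weights on $S$ by rationals. This gives a finite sequence $e^1,\dots,e^p$ in $S$ whose average payoff vector $(x,y)$ has $x>v_r$ and $y>w_a-\eta$. Under the additional hypothesis take the one-term sequence $s$, so that $y=w_a$.

Let $A$ start at the first of $p$ states arranged in a ring. State $j$ plays $e^j_a$, and advances along the ring if Player $r$ plays $e^j_r$. Each other action leads through its own chain of $M$ states and back to $j$. In the chains, $A$ ignores its input and plays an action that holds Player $r$ to at most $v_r$.

This automaton is connected, and its only simple cycles are the ring and the detours through the chains. A detour gives Player $r$ an average of at most $(\max u_r+Mv_r)/(M+1)$, which is less than $x$ if $M$ is large. Then $(x,y)$ is the only point of $K$ with first coordinate at least $x$. Following the ring earns $x$, so $\pi_r(A,\sigma)\ge x$. By (2), the average payoff vector must converge to $(x,y)$, and therefore $\pi_a(A,\sigma)=y$. ∎

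### 3.3. Proofs of Theorems C and D

Let $\sigma^*$ play against any finite automaton. Step 1 did not use connectedness. From some stage on, the play stays in the subgraph induced by the states it visits infinitely often, and this subgraph is strongly connected. Define $K$ and $z^*$ from this subgraph. Then (2) and (3) hold inside it, and Step 3 shows that the average payoff vector converges to $z^*$.

Next apply (1) to the walk on which Player $r$ best replies at every stage. In good blocks this gives $nx_n+y_n\ge nv_r-O(1)$. Dividing by $n$ and passing to the limit yields $x^*\ge v_r$, which proves Theorem C.

Player $a$ can hold Player $r$ to $v_r$ at every stage with a one-state automaton, which is connected. Together with Theorem C, this proves Theorem D. ∎

## 4. REMARKS ON EXTENSIONS

The proof also identifies the limit. By (2), against a connected automaton every limit point of the average payoffs under a best reply has the form $(x^*,y)$ with $y\le y^*$. So among all best replies, $\sigma^*$ is one that Player $a$ likes best.

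If Player $a$ draws a connected automaton at random before play, $\sigma^*$ remains optimal, because it is optimal against each realization. Gilboa and Samet also consider automata that randomize during play. There a single failed forecast no longer refutes an automaton, so Step 1 does not apply, and we make no claim about that case.
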